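\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}

\title{A Sharp Threshold for SGD with Momentum\\ in the Smooth Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth convex losses with a common minimizer, constant-stepsize SGD has a fast last iterate, does not forget the examples it has seen, and generalizes. We determine when these properties survive the addition of momentum. Each linear momentum method with constant parameters has an explicit \emph{peak stepsize} $\Gamma$. For heavy ball with stepsize $\eta$ and momentum $\mu$, it is $\Gamma=\eta(1+\mu)/(1-\mu)^2$. On $\beta$-smooth losses, the worst-case behavior changes abruptly at $\beta\Gamma=2$. Below this threshold, after any fixed number of shuffled passes over $n$ examples, the last iterate has training loss and population risk $\Ot(1/n)$. Above it, there are problems of dimension polynomial in $n$ on which one pass ends with training loss $\Omega(1)$ \emph{for every ordering of the examples}, and with population risk polynomially larger than $1/n$. There are also problems on which a second pass raises the population risk from $O(1/n)$ to $\Omega(1)$. For heavy ball, the threshold is smaller by a factor of $(1+\mu)/(1-\mu)$ than the classical stepsize limit, below which the average iterate converges at rate $O(1/n)$.
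\end{abstract}

\section{Introduction}

This paper concerns stochastic gradient methods with momentum for the problem
\[
  \min_{x\in\R^d} F(x):=\E_{z\sim\mathcal Z}[f(x;z)].
\]
Each $f(\cdot;z)$ is convex and $\beta$-smooth, and a single point $x^\star$ minimizes all of them. This is the \emph{smooth interpolation regime}. The leading example of a momentum method is heavy ball \citep{polyak},
\begin{equation}\label{eq:hb}
  x_{t+1}=x_t-\eta\nabla f(x_t;z_t)+\mu(x_t-x_{t-1}),\qquad x_0=x_1 .
\end{equation}

The case $\mu=0$ is now well understood. \citet{attia25} proved that after $n$ steps with any stepsize $\eta<2/\beta$, the last iterate has excess risk $O(n^{-1+\beta\eta/2})$. They obtained the same rate for the training loss under sampling without replacement, and derived bounds on forgetting in continual learning. \citet{sk26} improved the i.i.d.\ rate to $O(\log^3n/n)$. Thus one condition, $\eta<2/\beta$, gives a fast average iterate, a fast last iterate, and little forgetting.

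A main motivation for this theory is the training of overparameterized models, which almost always uses momentum. For the average iterate, momentum changes little. It replaces $\eta$ by the effective stepsize $\gamma=\eta/(1-\mu)$, and the rate is $O(1/n)$ whenever $\gamma<2/\beta$ (Section~\ref{sec:hb}). One might expect the other guarantees to carry over in the same way.

We show that they are governed by a different quantity, and we identify it exactly. For heavy ball, they hold when
\[
  \eta<\frac{2(1-\mu)^2}{\beta(1+\mu)},
\]
and they fail when $\eta$ exceeds this value. At $\mu=0.9$ the threshold is $19$ times smaller than the classical limit. Beyond it, a full pass over a randomly ordered dataset can leave a constant training loss, however large the dataset is, even though the average loss on the examples at the time they were processed is $O(1/n)$. The same dichotomy holds for all linear momentum methods with constant parameters.

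\begin{table}[t]
\centering\small
\caption{\textbf{Worst-case last-iterate bounds in the smooth interpolation regime}, for $n$ examples. The training loss after one pass is also the loss on previously seen examples. Plain SGD has $\Gamma=\eta$.}
\label{tab:main}
\vspace{1mm}
\begin{tabular}{llll}
\toprule
\textsc{quantity}&\textsc{method}&\textsc{reference}&\textsc{rate}\\
\midrule
Population risk, one pass
 &SGD, $\beta\eta<2$&\citet{attia25}&$O(n^{-1+\beta\eta/2})$\\
 &SGD, $\beta\eta<2$&\citet{sk26}&$\Ot(1/n)$\\
 &momentum, $\beta\Gamma<2$&\textbf{Theorem~\ref{thm:upper}}&$\Ot(1/n)$\\
 &momentum, $\beta\Gamma>2$&\textbf{Theorem~\ref{thm:lower}}&$\Omega(n^{-1+\alpha})$, $\alpha>0$\\
\midrule
Training loss, one pass
 &SGD, $\beta\eta<2$&\citet{attia25}&$O(n^{-1+\beta\eta/2})$\\
 &momentum, $\beta\Gamma<2$&\textbf{Theorem~\ref{thm:upper}}&$\Ot(1/n)$\\
 &momentum, $\beta\Gamma>2$&\textbf{Theorem~\ref{thm:lower}}&$\Omega(1)$\\
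\midrule
Population risk, two passes
 &momentum, $\beta\Gamma<2$&\textbf{Theorem~\ref{thm:upper}}&$\Ot(1/n)$\\
 &momentum, $\beta\Gamma>2$&\textbf{Theorem~\ref{thm:overfit}}&$\Omega(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of contributions}

We associate with each momentum method a peak stepsize $\Gamma$, defined in \eqref{eq:Gamma}, and prove the following (see Table~\ref{tab:main}).
\begin{enumerate}[label=(\roman*)]
\item If $\beta\Gamma>2$, the method can forget catastrophically. One pass over $n$ examples can end with training loss $\Omega(1)$ under every ordering.
\item If $\beta\Gamma>2$, the last iterate can have population risk $\Omega(n^{-1+\alpha})$ for a constant $\alpha>0$. A polynomial loss, which appears in the bound of \citet{attia25} and turned out to be removable for SGD, is therefore unavoidable for these methods.
\item If $\beta\Gamma>2$, two passes can overfit: the training loss tends to zero while the population risk is $\Omega(1)$.
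\item If $\beta\Gamma<2$, all three quantities are $O(\log^3n/n)$. So the threshold is exact for each of them.
\end{enumerate}
The lower bounds are the main contribution. The upper bound extends the technique of \citet{sk26} to methods with memory.

\paragraph{Open problems.}
We do not treat the boundary $\beta\Gamma=2$. Our constants depend on the method, and those in the lower bounds, including $\alpha$, are small and unoptimized. The exact exponent in (ii) remains open. The hard losses are obtained from an interpolation theorem, and we do not know whether the same failures occur for generalized linear models. Time-varying and adaptive methods are also outside our scope.

\subsection{Related work}

\paragraph{Last-iterate convergence.}
For least squares under interpolation, \citet{varre} obtained a near-optimal rate with a small stepsize, and \citet{dd26} obtained $O(1/n)$ for $\eta\le1/\beta$. General smooth convex losses are treated by \citet{attia25}, \citet{garrigos} and \citet{sk26}. These results concern plain SGD. For heavy ball, \citet{ghadimi} proved deterministic convergence for $\eta<2(1-\mu)/\beta$, and \citet{sebbouh} analyzed the stochastic method through an iterate-averaging form. \citet{li} showed that constant momentum loses a logarithmic factor on nonsmooth problems.

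\paragraph{Forgetting under random orderings.}
\citet{evron22} showed that an adversarial task order can cause catastrophic forgetting in linear regression. Random orders prevent it, at dimension-free rates \citep{evron25,levinstein,attia25}. In our examples the cause is the optimizer, and no ordering helps.

\paragraph{Stability and generalization.}
\citet{hardt} proved that SGD is stable on smooth convex losses and asked how momentum affects generalization. \citet{chen} bounded the stability of momentum methods on quadratics. \citet{attia21} showed that Nesterov's accelerated method can be exponentially unstable, and \citet{ramezani} gave instability examples and stability bounds for stochastic momentum methods. Instability alone does not give a lower bound on the risk or on the training loss.

Such lower bounds are known for \emph{nonsmooth} convex losses, where gradient descent can overfit \citep{amir}, one-pass SGD can have constant training loss \citep{koren22}, and a second pass can overfit \citep{vansover}. The idea of encoding the sample in the iterate, so that later gradients can depend on it, comes from this literature \citep{ssk,livni}. For plain SGD, smoothness prevents a small encoding from having a large effect. We show exactly how much momentum removes this obstacle.

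\paragraph{Control-theoretic analyses.}
The condition $\beta\Gamma<2$ is an instance of the classical circle criterion \citep{zames}, and Lemma~\ref{lem:stable} is the standard argument behind it. \citet{lessard} brought such criteria to first-order optimization. They and \citet{goujaud} constructed cycles of deterministic heavy ball, which necessarily lie outside the convergent range of \citet{ghadimi}. Our examples also exist inside that range, and work for a randomly ordered sample with a common minimizer.

\section{Last-iterate analysis of momentum methods}

\paragraph{Problem setup.}
An \emph{interpolating problem} consists of convex, $\beta$-smooth losses $f(\cdot;z)\colon\R^d\to\R$ for $z\in Z$ with a common minimizer $x^\star$, a distribution $\mathcal Z$ on $Z$, and an initialization $x_1$. We normalize $f(x^\star;z)=0$. For a sample $S=(z_1,\dots,z_n)$, the training loss is $F_S(x)=\frac1n\sum_if(x;z_i)$. A \emph{shuffled pass} processes the examples in a fresh uniformly random order. One shuffled pass over an i.i.d.\ sample is the same as $n$ steps with i.i.d.\ sampling.

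Let $f_t$ be the loss used at step $t$, and let $g_t=\nabla f_t(x_t)$. A \emph{momentum method} is a recursion
\begin{equation}\label{eq:method}
  x_t=x_1-\sum_{s=1}^{t-1}h_{t-s}\,g_s,
  \qquad\text{where } h_1>0\text{ and }\sum_{k\ge1}k\,|h_k-\gamma|<\infty\text{ for some }\gamma>0 .
\end{equation}
Here $h_k$ is the total weight a gradient has received after $k$ steps, and $\gamma$ is its eventual weight. The class contains SGD, heavy ball, Nesterov momentum, and methods with several exponentially decaying momentum buffers. Set $b_0=\gamma$ and $b_k=b_{-k}=\gamma-h_k$ for $k\ge1$. The \emph{peak stepsize} is
\begin{equation}\label{eq:Gamma}
  \Gamma:=\max_{\omega\in[0,\pi]}H(\omega),\qquad H(\omega):=\gamma+2\sum_{k\ge1}b_k\cos(k\omega).
\end{equation}
Since $H$ has mean $\gamma$, we have $\Gamma\ge\gamma$. If $h_k\le\gamma$ for all $k$, then $\Gamma=\gamma+2\sum_{k\ge1}(\gamma-h_k)$.

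Throughout, $c$, $C$ and $\alpha$ denote positive constants that depend only on the sequence $(\beta h_k)_{k\ge1}$. The values of $c$ and $C$ may change between occurrences.

\subsection{Main results}

Below the threshold, a momentum method has the same rates as SGD.

\begin{theorem}[fast rates below the threshold]\label{thm:upper}
Suppose $\beta\Gamma<2$. Run the method on an interpolating problem for $K\ge1$ shuffled passes over a sample $S$ of size $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $S$,
$\displaystyle\ \E F_S(x_{Kn+1})\le C\beta\norm{x_1-x^\star}^2\,\frac{\log^3n}{n}$.
\item If $S\sim\mathcal Z^n$, then
$\displaystyle\ \E F(x_{Kn+1})\le C\beta\norm{x_1-x^\star}^2\,\frac{K+\log^3n}{n}$.
\end{enumerate}
\end{theorem}

Above the threshold, both conclusions fail for a single pass.

\begin{theorem}[forgetting and slow convergence above the threshold]\label{thm:lower}
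Suppose $\beta\Gamma>2$. For every $n\ge C$ there is an interpolating problem with $\norm{x_1-x^\star}\le1$, $d\le Cn^3\log n$, and $\mathcal Z$ uniform on $n^3$ examples, with the following property. One pass over any set $S$ of $n$ distinct examples, in any order, satisfies:
\begin{enumerate}[label=(\roman*)]
\item $F_S(x_{n+1})\ge c\beta$, although $\frac1n\sum_{t=1}^nf_t(x_t)\le C\beta/n$;
\item $c\beta\,n^{-1+\alpha}\le F(x_{n+1})\le C\beta\,n^{-1/2}$.
\end{enumerate}
In particular, these bounds hold with probability at least $1-1/n$ under i.i.d.\ sampling.
\end{theorem}

\subsection{Proof outline}

We describe the proof of Theorem~\ref{thm:lower}, taking $\beta=1$.

\paragraph{Starting point: prescribing all trajectories.}
For each possible history $w$ and next example $z$, we prescribe an iterate $x_w$, a gradient and a loss value. By a theorem of \citet{taylor}, smooth convex losses with these data exist provided that one inequality holds for each pair of histories. We want each step to leave a permanent trace of size at least $c/\sqrt n$ on a coordinate indexed by the \emph{entire} history so far. The traces then have constant total norm, and each example can penalize the traces of all histories that contain it.

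\paragraph{Step (i): writing the traces.}
We apply a fixed gradient profile $q_0,\dots,q_N$ to each new coordinate, which then takes values $y_0,y_1,\dots$. For two histories that act on disjoint coordinates, the interpolation inequality becomes $\sum_kq_ky_k\ge\sum_kq_k^2$. A profile that satisfies this strictly exists if and only if $\Gamma>2$.

\paragraph{Step (ii): separating nearby histories.}
Histories that branched recently act on common coordinates and may violate the inequality. We add one coordinate per example, holding a decaying tag from which its recent use can be read. A quadratic in these tags supplies the missing slack.

\paragraph{Step (iii): creating a common minimizer.}
So far the losses have no common minimizer. We multiply the gradients by an amplitude $\sigma_t$ that is approximately a convex, homogeneous function of the iterate. This function also reads the traces, so larger traces produce larger gradients. The feedback makes $\sigma_t$ grow polynomially toward the horizon.

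\section{Extensions and implications}

\subsection{Heavy ball and Nesterov momentum}\label{sec:hb}

Heavy ball \eqref{eq:hb} has $h_k=\gamma(1-\mu^k)$, where $\gamma=\eta/(1-\mu)$. Nesterov momentum is the recursion $x'_{t+1}=x_t-\eta g_t$, $x_{t+1}=x'_{t+1}+\mu(x'_{t+1}-x'_t)$ with $x_1'=x_1$. It has $h_k=\gamma(1-\mu^{k+1})$. Summing geometric series gives the thresholds.

\begin{corollary}
Let $\mu\in[0,1)$. Theorem~\ref{thm:upper} applies for $\eta<\eta_\star$, and Theorem~\ref{thm:lower} applies for $\eta>\eta_\star$, where
\[
 \eta_\star=\frac{2(1-\mu)^2}{\beta(1+\mu)}\ \text{ for heavy ball},\qquad
 \eta_\star=\frac{2(1-\mu)^2}{\beta(1-\mu+2\mu^2)}\ \text{ for Nesterov momentum}.
\]
At the greedy effective stepsize $\gamma=1/\beta$, the critical momentum is $1/3$ and $1/2$, respectively.
\end{corollary}

The population risk of the average iterate has no such transition. We recall the standard argument \citep{ghadimi,sebbouh}. For heavy ball, put $\nu=\mu/(1-\mu)$ and $v_t=x_t+\nu(x_t-x_{t-1})$, so that $v_{t+1}=v_t-\gamma g_t$. Convexity and $\norm{g_t}^2\le\beta\ip{g_t}{x_t-x^\star}$ give, for $\beta\gamma<2$,
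\[
 \norm{v_{t+1}-x^\star}^2\le\norm{v_t-x^\star}^2-\gamma(2-\beta\gamma)f_t(x_t)-2\gamma\nu\bigl(f_t(x_t)-f_t(x_{t-1})\bigr).
\]
Under i.i.d.\ sampling the last term telescopes in expectation, and therefore
\[
 \E F\Bigl(\frac1n\sum_{t=1}^nx_t\Bigr)\le\frac{(1+\beta\gamma\nu)\norm{x_1-x^\star}^2}{\gamma(2-\beta\gamma)\,n}.
\]
Hence, throughout the range $\eta_\star<\eta<2(1-\mu)/\beta$, the last iterate of heavy ball can be polynomially slower than the average iterate.

\subsection{Sampling without replacement, and forgetting}

Fix any $n$ of the losses in Theorem~\ref{thm:lower}. They form a finite sum on which an epoch ends with loss at least $c\beta$ for all $n!$ permutations. So the without-replacement guarantee of \citet{attia25} has no analogue above the threshold, at any vanishing rate. Below the threshold, Theorem~\ref{thm:upper}(i) gives the rate $\Ot(1/n)$.

If each loss is viewed as a task on which the learner takes one step, then $F_S(x_{n+1})$ is the seen-task loss used to measure forgetting \citep{evron25,levinstein}. Away from the boundary case, random ordering prevents catastrophic forgetting for such a learner if and only if $\beta\Gamma<2$.

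\subsection{Overfitting in the second pass}

The same construction shows that momentum can destroy generalization on smooth convex losses. With Theorem~\ref{thm:upper}(ii), it determines when this can happen in two passes.

\begin{theorem}[overfitting above the threshold]\label{thm:overfit}
Suppose $\beta\Gamma>2$. For every $n\ge C$ there is an interpolating problem with $\norm{x_1-x^\star}\le1$ and $d\le Cn^3\log n$ on which two shuffled passes over $S\sim\mathcal Z^n$ satisfy, with probability at least $1-C/n$,
\[
 F(x_{n+1})\le\frac{C\beta}{n},\qquad F_S(x_{2n+1})\le\frac{C\beta}{\sqrt n},\qquad F(x_{2n+1})\ge c\beta .
\]
\end{theorem}

\section{Proofs}

We use two rescalings. Dividing the losses by $a>0$ and multiplying $h$ by $a$ leaves the iterates and $\beta\Gamma$ unchanged. Replacing $f(x)$ by $f(ax)/a^2$ and $x_1$ by $x_1/a$ preserves $\beta$ and divides all iterates by $a$.

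\subsection{An energy inequality}

\begin{lemma}\label{lem:energy}
For vectors $u,\Delta_1,\dots,\Delta_m$, let $u_t=u-\gamma\sum_{s<t}\Delta_s$. Then
\[
 \sum_{t=1}^m\Bigl\langle\Delta_t,\,u-\sum_{s<t}h_{t-s}\Delta_s\Bigr\rangle
 =\frac{\norm u^2-\norm{u_{m+1}}^2}{2\gamma}+\frac12\sum_{s,t=1}^mb_{t-s}\ip{\Delta_s}{\Delta_t},
\]
and $\sum_{s,t}b_{t-s}\ip{\Delta_s}{\Delta_t}\le\Gamma\sum_t\norm{\Delta_t}^2$.
\end{lemma}

\begin{proof}
We have $u-\sum_{s<t}h_{t-s}\Delta_s=u_t+\sum_{s<t}b_{t-s}\Delta_s$ and
$\ip{\Delta_t}{u_t}=\frac1{2\gamma}(\norm{u_t}^2-\norm{u_{t+1}}^2)+\frac{b_0}2\norm{\Delta_t}^2$.
Summing gives the identity. The double sum equals
$\frac1{2\pi}\int_{-\pi}^{\pi}H(\omega)\norm{\sum_te^{it\omega}\Delta_t}^2\,d\omega$,
so the inequality follows from Parseval's identity.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose $\beta\Gamma<2$. Let $\delta_t=u+e_t-\sum_{s<t}h_{t-s}\Delta_s$ for $1\le t\le m+1$, and assume $\norm{\Delta_t}^2\le\beta\ip{\Delta_t}{\delta_t}$ for $t\le m$. Then
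\[
 \frac1\beta\sum_{t=1}^m\ip{\Delta_t}{\delta_t}+\frac1{\beta^2}\sum_{t=1}^m\norm{\Delta_t}^2+\norm{\delta_{m+1}}^2
 \le C\Bigl(\norm u^2+\sum_{t=1}^{m+1}\norm{e_t}^2\Bigr).
\]
\end{lemma}

\begin{proof}
By rescaling, take $\beta=1$. Let $J=\sum_t\ip{\Delta_t}{\delta_t}$, so that $\sum_t\norm{\Delta_t}^2\le J$. Lemma~\ref{lem:energy} and Cauchy--Schwarz give
\[
 \Bigl(1-\frac\Gamma2\Bigr)J+\frac{\norm{u_{m+1}}^2}{2\gamma}\le\frac{\norm u^2}{2\gamma}+\Bigl(J\sum_t\norm{e_t}^2\Bigr)^{1/2}.
\]
By Young's inequality, $J$ and $\norm{u_{m+1}}^2$ satisfy the claimed bound. Finally, $\delta_{m+1}=u_{m+1}+e_{m+1}+\sum_{s\le m}b_{m+1-s}\Delta_s$, and the last sum has squared norm at most $J\sum_{k\ge1}b_k^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Normalize $\beta=1$ and $\norm{x_1-x^\star}=1$. For the run on an arbitrary sequence of losses, define
\[
 v_t=x_1-\gamma\sum_{s<t}g_s,\qquad P_t=\sum_{j\ge0}\Bigl\lVert\sum_{s<t}b_{t+j-s}\,g_s\Bigr\rVert^2 .
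\]
The term $j=0$ shows that $\norm{x_t-v_t}^2\le P_t$. Let $\bar b_k=\sum_{j\ge k}|b_j|$. By \eqref{eq:method}, $\sum_{k\ge1}\bar b_k\le C$ and $\bar b_k\le C/k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:P}
 P_t\le C\sum_{s<t}\bar b_{t-s}\norm{g_s}^2 .
\end{equation}
A convex $1$-smooth function satisfies $\norm{\nabla f(x)-\nabla f(y)}^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}$. We may thus apply Lemma~\ref{lem:stable} with $\delta_t=x_t-x^\star$, $\Delta_t=g_t$ and $e_t=0$. With convexity and \eqref{eq:P}, this gives
\begin{equation}\label{eq:budget}
 \sum_tf_t(x_t)+\sum_t\norm{g_t}^2+\sum_tP_t+\max_t\norm{x_t-x^\star}^2\le C .
\end{equation}
In particular, the theorem holds for $n<8$. Assume $n\ge8$.

\paragraph{Deleting steps.}
Delete steps $r,\dots,r+k-1$. For $t\ge r+k$, let $\tilde x_t$ be the iterate of the shortened run after all remaining steps before $t$, and let $\tilde g_t=\nabla f_t(\tilde x_t)$. For $j\ge0$,
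\begin{align*}
 x_{r+k+j}&=v_{r+k}+\sum_{s<r+k}b_{r+k+j-s}\,g_s-\sum_{0\le i<j}h_{j-i}\,g_{r+k+i},\\
 \tilde x_{r+k+j}&=v_{r}+\sum_{s<r}b_{r+j-s}\,g_s-\sum_{0\le i<j}h_{j-i}\,\tilde g_{r+k+i}.
\end{align*}
Apply Lemma~\ref{lem:stable} to the difference. For every $T\ge r+k-1$,
\begin{equation}\label{eq:delete}
 \sum_{t=r+k}^T\norm{g_t-\tilde g_t}^2+\norm{x_{T+1}-\tilde x_{T+1}}^2\le C\bigl(\norm{v_{r+k}-v_r}^2+P_r+P_{r+k}\bigr).
\end{equation}

\paragraph{A regret bound in the last pass.}
Fix $S$ and the earlier passes. Renumber time so that the last pass consists of steps $1,\dots,n$, with earlier steps at nonpositive times. Let
\[
 a_t=\E f_t(x_t),\qquad\phi_t=(\E\norm{g_t}^2)^{1/2},\qquad\psi_t=\phi_t^2+\E P_t .
\]
Since $v_{t+1}=v_t-\gamma g_t$ and $\norm{x_t-v_t}^2\le P_t$, convexity gives
\[
 f_t(x_t)-f_t(x_r)\le\ip{g_t}{x_t-x_r}\le\frac{\norm{v_t-x_r}^2-\norm{v_{t+1}-x_r}^2}{2\gamma}+C(\norm{g_t}^2+P_t).
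\]
For $1\le r\le t\le n$, the random order gives $\E f_t(x_r)=a_r$. Hence, for $1\le r\le r'\le n$,
\begin{equation}\label{eq:regret}
 \sum_{t=r}^{r'}(a_t-a_r)+\frac1{2\gamma}\E\norm{v_{r'+1}-x_r}^2\le C\sum_{t=r}^{r'}\psi_t .
\end{equation}

\paragraph{Bounding the gradients.}
We use the multiscale comparison of \citet{sk26}. Let $m$ be the power of two with $n/16<m\le n/8$. For $1\le r,k\le m$, \eqref{eq:regret} shows that the right side of \eqref{eq:delete} has expectation at most $C(ka_r+\sum_{t=r}^{r+k}\psi_t)$. By \eqref{eq:budget}, the average of this bound over $r\le m$ is at most $Ck/n$. Choose an $r$ for which it is at most the average.

The pair $(\tilde x_t,f_t)$ has the same law as $(x_{t-k},f_{t-k})$. By the triangle inequality in $L^2$, $(\phi_t-\phi_{t-k})^2\le\E\norm{g_t-\tilde g_t}^2$. Thus
\[
 \sum_{t=2m}^n(\phi_t-\phi_{t-k})^2\le\frac{Ck}n\qquad(1\le k\le m).
\]
Fix $t\ge n/2$, and let $\bar\phi_k$ be the mean of $\phi_{t-k+1},\dots,\phi_t$. By Cauchy--Schwarz,
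\[
 \bar\phi_k-\bar\phi_{2k}=\frac1{2k}\sum_{i=t-k+1}^t(\phi_i-\phi_{i-k})\le\frac C{\sqrt n}.
\]
Also $\bar\phi_m\le C/\sqrt n$ by \eqref{eq:budget}. Summing over $k=1,2,4,\dots,m/2$ yields $\phi_t^2\le C\log^2n/n$.

For $t\ge3n/4$, split \eqref{eq:P} at $s=n/2$. Bound the later terms by this estimate, and the earlier ones by $\bar b_{t-s}\le C/n$ and \eqref{eq:budget}. We obtain $\psi_t\le C\log^2n/n$.

\paragraph{The training loss.}
We apply the suffix averaging of \citet{shamir}. Let $\bar a_k$ be the mean of $a_{n-k+1},\dots,a_n$. For $1\le k<m$, \eqref{eq:regret} gives $\bar a_{k+1}\le a_{n-k}+C\log^2n/n$. Hence
\[
 k\bar a_k=(k+1)\bar a_{k+1}-a_{n-k}\le k\bar a_{k+1}+C\log^2n/n .
\]
Since $\bar a_m\le C/n$, we get $a_n=\bar a_1\le C\log^3n/n$.

Every nonnegative $1$-smooth function satisfies $\norm{\nabla f(y)}^2\le2f(y)$, and therefore
\begin{equation}\label{eq:self}
 f(x)\le2f(y)+\norm{x-y}^2 .
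\end{equation}
Delete a single step $r$ of the last pass. Then $(\tilde x_{n+1},f_r)$ has the law of $(x_n,f_n)$. By \eqref{eq:self} and \eqref{eq:delete},
\[
 \E f_r(x_{n+1})\le2a_n+C\,\E[\norm{g_r}^2+P_r+P_{r+1}].
\]
Averaging over $r$ and using \eqref{eq:budget} proves (i).

\paragraph{The population risk.}
This is an on-average stability argument, as in \citet{lei}. Let $\hat x$ be the output, and let $\hat x^{(i)}$ be the output when all $K$ steps on the $i$th example are deleted. Delete these steps one at a time, from last to first. When step $r$ is deleted, $g_r$, $P_r$ and $P_{r+1}$ still have their original values. So \eqref{eq:delete}, Cauchy--Schwarz and \eqref{eq:budget} give
\[
 \sum_{i=1}^n\norm{\hat x-\hat x^{(i)}}^2\le CK\sum_r(\norm{g_r}^2+P_r+P_{r+1})\le CK .
\]
As $\hat x^{(i)}$ is independent of $z_i$, two applications of \eqref{eq:self} give
\[
 \E F(\hat x)\le2\E f(\hat x^{(i)};z_i)+\E\norm{\hat x-\hat x^{(i)}}^2\le4\E f(\hat x;z_i)+3\E\norm{\hat x-\hat x^{(i)}}^2 .
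\]
Averaging over $i$ and using (i) proves (ii).\qed

\subsection{Two scalar profiles}

In this subsection and the next, we assume $\Gamma>2$ and construct data for $1$-smooth losses. The \emph{response} to a scalar sequence $(q_k)_{k\ge0}$ is the sequence $y_k=-\sum_{0\le j<k}h_{k-j}q_j$. It is the trajectory of a coordinate that starts at zero and receives the gradients $q_0,q_1,\dots$.

\begin{lemma}\label{lem:profiles}
Suppose $\Gamma>2$.
\begin{enumerate}[label=(\roman*)]
\item There is a sequence $q$, supported on some $\{0,\dots,N\}$, whose response $y$ has a limit $y_\infty>0$ and satisfies $\sum_k|y_k-y_\infty|<\infty$ and
\begin{equation}\label{eq:gain}
 \sum_kq_ky_k>\norm q_2^2+2y_\infty\norm q_1 .
\end{equation}
\item There are $\lambda\in(0,\frac12)$ and a sequence $p$ with response $r$ such that $p_0=-1$ and $p_k=\lambda r_k$ for $k\ge1$. Moreover, $\sum_kr_k^2<\infty$, and $r_1,r_2,\dots$ are distinct and nonzero.
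\end{enumerate}
\end{lemma}

\begin{proof}
(i) By continuity, there is a rational multiple $\omega\in(0,\pi)$ of $2\pi$ with $H(\omega)>2$. Let $q_k=\cos(k\omega)$ for $0\le k\le N$, where $N+1$ is a multiple of the period. Then $\sum_kq_k=0$ and $\norm q_2^2=(N+1)/2$. Lemma~\ref{lem:energy} with $u=0$ gives
\[
 \sum_kq_ky_k=\frac12\sum_{j\in\mathbb Z}b_j\sum_kq_kq_{k+j}.
\]
The ratio $\sum_kq_kq_{k+j}/\norm q_2^2$ lies in $[-1,1]$ and tends to $\cos(j\omega)$ as $N\to\infty$. By dominated convergence, $\sum_kq_ky_k/\norm q_2^2\to H(\omega)/2>1$.

Fix $N$ for which this ratio exceeds $1$. Since $y_\infty=-\gamma\sum_kq_k=0$, inequality \eqref{eq:gain} holds. Decreasing $q_0$ slightly preserves \eqref{eq:gain} and makes $y_\infty$ positive. For $k>N$ we have $y_k-y_\infty=\sum_jb_{k-j}q_j$, which is summable.

(ii) For a given $\lambda$, the requirements define $r$ by
\[
 r_k=h_k-\lambda\sum_{1\le j<k}h_{k-j}r_j .
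\]
Thus $r_k$ is a polynomial in $\lambda$ of degree exactly $k-1$, with leading coefficient $h_1(-h_1)^{k-1}$. The values $r_k$ are therefore distinct and nonzero for all but countably many $\lambda$. Choose such a $\lambda$ in $(0,1/\Gamma)$. Apply Lemma~\ref{lem:stable} with $\lambda$ in place of $\beta$, and with $\delta_k=r_k$, $\Delta_k=\lambda r_k$, $u=\gamma$ and $e_k=-b_k$. It gives $\sum_kr_k^2<\infty$.
\end{proof}

Fix these profiles and put $r_\infty=0$. Since $r_j\to0$, the number
\[
 \xi:=\inf\bigl\{|r_k-r_j|:\ 1\le k\le N+1,\ 1\le j\le\infty,\ j\ne k\bigr\}
\]
is positive. Fix an integer $L>N+1$ such that
\begin{equation}\label{eq:L}
 |r_k|\le\xi/4\quad\text{and}\quad|y_k-y_\infty|\le y_\infty/4\qquad\text{for all }k\ge L .
\end{equation}

\subsection{Recording the history in the iterate}

For two triples $(x,g,f)$ and $(x',g',f')$, each consisting of a point, a gradient and a value, define the \emph{$\beta$-slack} of the ordered pair as
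\[
 f'-f-\ip g{x'-x}-\frac1{2\beta}\norm{g'-g}^2 .
\]
We use the interpolation theorem of \citet{taylor}: for a finite family of triples $(x_i,g_i,f_i)$, there is a convex $\beta$-smooth function on the whole space with value $f_i$ and gradient $g_i$ at each $x_i$ if and only if all ordered pairs have nonnegative $\beta$-slack.

Fix a finite alphabet $Z$ and a horizon $T$. A \emph{history at time} $t\le T$ is a word $w=w_1\cdots w_{t-1}$ over $Z$ in which each letter occurs at most twice, at positions at least $L$ apart. We write $w_{\le s}$ and $w_{<s}$ for its prefixes of lengths $s$ and $s-1$. The \emph{age} of position $s$ is $t-s$. When a next letter $z\in Z$ is given, we set $w_t=z$. The word $wz$ need not be a history.

We work in a Euclidean space with two orthogonal blocks. The \emph{tag block} has an orthonormal basis $(u_z)_{z\in Z}$. The \emph{trace block} has an orthonormal basis $(e_v)$ indexed by all words of length at most $T$, including the empty word $\varnothing$. We write $x[v]=\ip x{e_v}$.

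We first construct data of constant amplitude. Fix $z\in Z$ and a parameter $\epsilon>0$. For a history $w$ at time $t$, define
\begin{gather*}
 R_w=\sum_{s=1}^{t-1}r_{t-s}\,u_{w_s},\qquad
 Y_w=\sum_{s=1}^{t-1}y_{t-s}\,e_{w_{\le s}},\qquad
 Q_w=\sum_{s=1}^{t}q_{t-s}\,e_{w_{\le s}},\\
 X_w=R_w+\epsilon Y_w,\qquad
 G_w=\lambda R_w-u_z+\epsilon Q_w,\qquad
 V_w=\frac\lambda2\norm{R_w}^2-\ip{u_z}{R_w}.
\end{gather*}

\begin{lemma}\label{lem:unit}
There are $\epsilon,\theta>0$, independent of $Z$, $T$ and $z$, such that for all histories $w\ne w'$, the pair $(X_w,G_w,V_w)$, $(X_{w'},G_{w'},V_{w'})$ has $1$-slack $I(w,w')\ge\theta$.
\end{lemma}

\begin{proof}
Expanding in the two blocks,
\begin{equation}\label{eq:I}
 I(w,w')=\frac{\lambda(1-\lambda)}2\norm{R_w-R_{w'}}^2
 +\epsilon^2\Bigl[\ip{Q_w}{Y_w}-\ip{Q_w}{Y_{w'}}-\frac12\norm{Q_w-Q_{w'}}^2\Bigr].
\end{equation}
The bracket has absolute value at most $2\norm q_1\norm y_\infty+2\norm q_2^2$.

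\emph{Case 1: some letter $\zeta$ occurs at an age $k\le N+1$ in one history, and does not occur at that age in the other.}
In the first history, any other occurrence of $\zeta$ has age at least $L$. By \eqref{eq:L}, its tag coordinate is within $\xi/4$ of $r_k$. In the other history, that coordinate is within $\xi/4$ of $r_j$, where $j\ne k$ is the age of the latest occurrence of $\zeta$, or $j=\infty$ if there is none. So $\norm{R_w-R_{w'}}\ge\xi/2$, and the first term of \eqref{eq:I} is at least $\lambda\xi^2/16$. We fix $\epsilon$ so small that $I(w,w')\ge\lambda\xi^2/32$ in this case.

\emph{Case 2: there is no such letter.}
Since $w\ne w'$, both histories have length at least $N+1$, and their last $N+1$ letters agree. Let $t$ and $t'$ be their times. The vector $Q_w$ is supported on the words $v=w_{\le t-k}$ with $0\le k\le N$, each of length at least $2$.

Suppose that such a $v$ is also a prefix of $w'z$, and put $k'=t'-|v|$. If $k'=k$, then $wz$ and $w'z$ consist of $v$ followed by the same $k$ letters, contradicting $w\ne w'$. So $k'\ne k$. The second-to-last letter of $v$ occurs in $w'$ at age $k'+1$. It also occurs in $w'$ at age $k+1$, because it does so in $w$. Hence $|k'-k|\ge L$, and so $k'\ge L$.

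It follows that $Q_w$ and $Q_{w'}$ have disjoint supports. It also follows from \eqref{eq:L} that $|Y_{w'}[v]|\le2y_\infty$ on the support of $Q_w$. The bracket in \eqref{eq:I} is therefore at least
\[
 \sum_kq_ky_k-2y_\infty\norm q_1-\norm q_2^2,
\]
which is a positive constant by \eqref{eq:gain}.
\end{proof}

Next we vary the amplitude and add a common minimizer.

\begin{proposition}\label{prop:record}
Suppose $\Gamma>2$. There are constants $c,C,\alpha>0$, depending only on $h$, such that the following holds for all $Z$ and $T$. One can assign a point $x_w$ to each history $w$, and a gradient $g_{w,z}$ and a value $f_{w,z}$ to each history $w$ and letter $z$, with these properties. Here $t$ is the time of $w$.
\begin{enumerate}[label=(\alph*)]
\item $\norm{x_\varnothing}=1$ and $x_w=x_\varnothing-\sum_{s=1}^{t-1}h_{t-s}\,g_{w_{<s},w_s}$. All points and gradients have norm at most $C$.
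\item $x_w[v]=0$ unless $v$ is a prefix of $w$, and $x_w[w_{\le s}]\ge c/\sqrt T$ for $1\le s\le t-L$.
\item $0\le f_{w,z}\le C/\sqrt{T(T+1-t)}$. If $t=T$, then $f_{w,z}\ge c\,T^{-1+\alpha}$.
\item For each $z$, consider the family consisting of $(0,0,0)$ and the triples $(x_w,g_{w,z},f_{w,z})$. Every ordered pair of different members has $1$-slack at least $c/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell=\epsilon y_\infty$. We will choose a large constant $A$ and then a small constant $\rho$. In this proof, $O(\cdot)$ hides constants that are independent of $A$ and $\rho$, and $o(\cdot)$ refers to the limit $\rho\to0$ with $A$ fixed. Both are uniform in $Z$, $T$, the letter and the histories.

\paragraph{The amplitudes.}
Let $k_t=T+1-t$, and define
\[
 \rho_0=\frac\rho{\sqrt T},\qquad\rho_s=\frac\rho{k_s}\ \ (s\ge1),\qquad
 m_w=\sum_{s=0}^{t-1}\rho_s\,e_{w_{\le s}},\qquad M_t=\norm{m_w}^2 .
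\]
Then $M_t=\rho^2\bigl(\frac1T+\sum_{k=k_t+1}^Tk^{-2}\bigr)\le\rho^2/k_t$. Set
\begin{equation}\label{eq:sigma}
 \sigma_1=\rho_0,\qquad\sigma_{t+1}=\sigma_t\,(1+\ell\rho_t-A\gamma M_t).
\end{equation}
Let $\alpha=\ell\rho$, and take $\rho$ so small that $\alpha\le1/4$ and $A\gamma\rho\le\ell/2$. Then
\[
 1+\frac\alpha{2k_t}\le\frac{\sigma_{t+1}}{\sigma_t}\le1+\frac\alpha{k_t}.
\]
For $s\le t\le T$, this implies
\begin{equation}\label{eq:slow}
 1-\alpha(t-s)\le\frac{\sigma_s}{\sigma_t}\le1,\qquad
 \frac{\sigma_t}{\sigma_s}\le\Bigl(\frac{k_s}{k_t}\Bigr)^{1/4},\qquad
 \sum_{i=s}^T\sigma_i\le2k_s\sigma_s .
\end{equation}
Using also $1+\frac{\alpha}{2k}\ge(1+\frac1k)^{\alpha/2}$, we get
\begin{equation}\label{eq:size}
 \frac{\rho^2}T\le\sigma_t^2\le\frac{\rho^2}{\sqrt{Tk_t}},\qquad
 \sigma_T^2\ge\frac{\rho^2}T\Bigl(\frac{T+1}2\Bigr)^{\alpha}.
\end{equation}

\paragraph{The data.}
Let $x_\varnothing=e_\varnothing$, and set
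\begin{gather*}
 \hat g_{w,z}=\sum_{s=1}^t\sigma_s\bigl(p_{t-s}\,u_{w_s}+\epsilon q_{t-s}\,e_{w_{\le s}}\bigr),\\
 g_{w,z}=\hat g_{w,z}+A\sigma_tm_w,\qquad
 f_{w,z}=\sigma_t^2\Bigl(V_w+\frac A2\Bigr).
\end{gather*}
Define $x_w$ by the recursion in (a). Since $r$ and $y$ are the responses to $p$ and $q$,
\begin{equation}\label{eq:x}
 x_w=e_\varnothing+\sum_{s=1}^{t-1}\sigma_s\bigl(r_{t-s}\,u_{w_s}+\epsilon y_{t-s}\,e_{w_{\le s}}\bigr)-A\sum_{s=1}^{t-1}h_{t-s}\,\sigma_s\,m_{w_{<s}} .
\end{equation}

\paragraph{The coordinates.}
By \eqref{eq:x}, the trace block of $x_w$ is supported on prefixes of $w$. The sequence $h$ is bounded. So the last bound in \eqref{eq:slow} gives $x_w[\varnothing]=1+o(1)$ and, for $1\le s<t$,
\begin{equation}\label{eq:trace}
 x_w[w_{\le s}]=\epsilon\sigma_sy_{t-s}-A\rho_s\sum_{s<i<t}h_{t-i}\sigma_i=\sigma_s\bigl(\epsilon y_{t-s}+o(1)\bigr).
\end{equation}
For small $\rho$, it follows that
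\begin{equation}\label{eq:tracelow}
 x_w[w_{\le s}]\ge\sigma_s\bigl(\ell/2-\epsilon|y_{t-s}-y_\infty|\bigr).
\end{equation}
When $t-s\ge L$, this is at least $\ell\sigma_s/4$ by \eqref{eq:L}. With \eqref{eq:size}, this proves (b).

Each letter occurs at most twice in $w$. Hence $\norm{R_w}$, $\norm{G_w}$ and $|V_w|$ are $O(1)$. Moreover, by \eqref{eq:slow} and dominated convergence,
\begin{equation}\label{eq:tag}
 \Bigl\lVert\sum_{s=1}^{t-1}\sigma_sr_{t-s}\,u_{w_s}-\sigma_tR_w\Bigr\rVert^2\le2\sigma_t^2\sum_{k\ge1}r_k^2\min\{1,\alpha k\}^2=o(\sigma_t^2).
\end{equation}
The same estimate applies to the profiles $p$ and $q$. Since $\norm{m_w}\le\rho$, we obtain
\begin{equation}\label{eq:grad}
 \norm{\hat g_{w,z}-\sigma_tG_w}=o(\sigma_t),\qquad\norm{g_{w,z}-\sigma_tG_w}=o(\sigma_t).
\end{equation}
By \eqref{eq:size}, $\sum_s\sigma_s^2\le2\rho^2$. The norm bounds in (a) now follow from \eqref{eq:trace}, \eqref{eq:tag} and \eqref{eq:grad}.

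\paragraph{Reading the amplitude from the iterate.}
We claim that for any histories $w,w'$ at times $t,t'$,
\begin{equation}\label{eq:read}
 \ip{m_w}{x_w}=(1+o(1))\,\sigma_t,\qquad\ip{m_w}{x_{w'}}\le(1+o(1))\,\sigma_{t'} .
\end{equation}
Since $\ip{m_w}{m_{w_{<s}}}=M_s$, equations \eqref{eq:x} and \eqref{eq:sigma} give
\[
 \ip{m_w}{x_w}=\sigma_1+\sum_{s=1}^{t-1}\sigma_s(\epsilon y_{t-s}\rho_s-Ah_{t-s}M_s),\qquad
 \sigma_t=\sigma_1+\sum_{s=1}^{t-1}\sigma_s(\epsilon y_\infty\rho_s-A\gamma M_s).
\]
These differ by at most $\sigma_t\bigl(\epsilon\rho\sum_k|y_k-y_\infty|+A\rho^2\sum_k|b_k|\bigr)$, which proves the first claim.

For the second, let $j$ be the length of the longest common prefix of $w$ and $w'$. By \eqref{eq:tracelow},
\[
 \ip{m_w}{x_{w'}}=\ip{m_{w'}}{x_{w'}}-\sum_{j<s<t'}\rho_s\,x_{w'}[w'_{\le s}]
 \le\ip{m_{w'}}{x_{w'}}+\epsilon\rho\,\sigma_{t'}\sum_k|y_k-y_\infty| .
\]
Now apply the first claim to $w'$.

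\paragraph{The slack between two histories.}
Fix $z$ and $w\ne w'$. Write $\sigma=\sigma_t$, $\sigma'=\sigma_{t'}$ and $\bar\sigma=\max\{\sigma,\sigma'\}$. The $1$-slack of the pair is $J_1+J_2$, where
\begin{align*}
 J_1&=\sigma'^2V_{w'}-\sigma^2V_w-\ip{\hat g_{w,z}}{x_{w'}-x_w}-\tfrac12\norm{g_{w',z}-g_{w,z}}^2,\\
 J_2&=\tfrac A2(\sigma'^2-\sigma^2)-A\sigma\ip{m_w}{x_{w'}-x_w}.
\end{align*}
By \eqref{eq:read}, $J_2\ge\frac A2(\sigma-\sigma')^2-o(\bar\sigma^2)$.

To estimate $J_1$, let $\Pi$ project onto the tag block and the coordinates $w_{\le s}$ with $\max\{1,t-N\}\le s\le t$. Both $\hat g_{w,z}$ and $G_w$ lie in the range of $\Pi$, and $\norm{\Pi X_w}$ and $\norm{\Pi X_{w'}}$ are $O(1)$. For these at most $N+1$ values of $s$, we have $\sigma_s=(1+o(1))\sigma$. So \eqref{eq:trace} and \eqref{eq:tag} give
\[
 \norm{\Pi(x_w-\sigma X_w)}=o(\sigma),\qquad
 \norm{\Pi(x_{w'}-\sigma'X_{w'})}\le O(|\sigma-\sigma'|)+o(\bar\sigma).
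\]
Substitute these estimates and \eqref{eq:grad} into $J_1$. Each of $\sigma^2$, $\sigma\sigma'$ and $\sigma'^2$ differs from $\bar\sigma^2$ by at most $2\bar\sigma|\sigma-\sigma'|$. Hence, for a constant $B$ independent of $A$ and $\rho$,
\[
 J_1\ge\bar\sigma^2I(w,w')-B\bar\sigma|\sigma-\sigma'|-o(\bar\sigma^2).
\]
If $A\ge B^2/\theta$, then Lemma~\ref{lem:unit} and Young's inequality yield
\[
 J_1+J_2\ge\bigl(\theta/2-o(1)\bigr)\bar\sigma^2 .
\]

\paragraph{The slack against the minimizer.}
The estimates above give
\[
 f_{w,z}=\sigma^2\bigl(\tfrac A2+O(1)\bigr),\quad
 \ip{g_{w,z}}{x_w}=\sigma^2\bigl(A+O(1)+o(1)\bigr),\quad
 \norm{g_{w,z}}^2=\sigma^2\bigl(O(1)+o(1)\bigr).
\]
The two slacks between $(x_w,g_{w,z},f_{w,z})$ and $(0,0,0)$ are
\[
 f_{w,z}-\tfrac12\norm{g_{w,z}}^2\qquad\text{and}\qquad\ip{g_{w,z}}{x_w}-f_{w,z}-\tfrac12\norm{g_{w,z}}^2 .
\]
Both equal $\sigma^2(\frac A2+O(1)+o(1))$.

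Now fix $A$ large enough, and then $\rho$ small enough. All slacks are then at least $\min\{1,\theta/4\}\,\sigma_1^2$, and $\sigma_t^2\le f_{w,z}\le A\sigma_t^2$. Properties (c) and (d) follow from \eqref{eq:size}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:overfit}}

Since $\beta\Gamma>2$, we can rescale so that $\Gamma>2$ and $\beta=1+\kappa$ with $\kappa>0$. Apply Proposition~\ref{prop:record} with $|Z|=n^3$, and with $T=n+1$ or $T=2n+1$. The two proofs use the following construction of the losses.

\paragraph{Adding a penalty.}
For each $z$, choose a set of words $\mathcal B_z$, and let $\Pi_z$ project onto the corresponding trace coordinates. Replace the triple of $(w,z)$ by
\begin{equation}\label{eq:final}
 \Bigl(x_w,\ \ g_{w,z}+\kappa\Pi_zx_w,\ \ f_{w,z}+\frac\kappa2\norm{\Pi_zx_w}^2\Bigr).
\end{equation}
For all vectors $a,a'$ we have $\norm{a+\kappa a'}^2/(1+\kappa)\le\norm a^2+\kappa\norm{a'}^2$. So the $\beta$-slack of each new pair is at least the $1$-slack of the old pair, which is at least $c/T$. This includes the pairs involving $(0,0,0)$.

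\paragraph{Reducing the dimension.}
The triples \eqref{eq:final} contain $\exp(O(n\log n))$ vectors, each of norm at most $C$. By the Johnson--Lindenstrauss lemma \citep{jl}, for any $\delta\in(0,1)$ there is a linear map $\Phi$ into dimension at most $C\delta^{-2}n\log n$ that changes all their inner products and squared norms by at most $\delta$. Take $\delta$ to be a small enough constant multiple of $1/T$. Then $d\le Cn^3\log n$, and all slacks remain nonnegative when $\Phi$ is applied to the points and gradients.

The interpolation theorem now gives convex $\beta$-smooth losses $f(\cdot;z)$ on $\R^d$. They all have value and gradient zero at $x^\star=0$, and
\begin{equation}\label{eq:values}
 f(\Phi x_w;z)=f_{w,z}+\frac\kappa2\norm{\Pi_zx_w}^2 .
\end{equation}
Start the method at $\Phi x_\varnothing$. This point has norm at most $2$, and a final rescaling makes the norm at most $1$ at the cost of a constant factor.

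Call a history $w$ \emph{unpenalized} if, for each position $s$, no prefix of $w_{<s}$ belongs to $\mathcal B_{w_s}$. By (b), such a history has $\Pi_{w_s}x_{w_{<s}}=0$, so $\nabla f(\Phi x_{w_{<s}};w_s)=\Phi g_{w_{<s},w_s}$. By (a), linearity and induction, the method run on an unpenalized history $w$ has iterates $x_s=\Phi x_{w_{<s}}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T=n+1$, and let $\mathcal B_z$ be the set of words that contain $z$. Every word $w$ of $n$ distinct letters is an unpenalized history, so the pass ends at $\Phi x_w$. By (c),
\[
 \sum_{t=1}^nf_t(x_t)=\sum_{t=1}^nf_{w_{<t},w_t}\le C .
\]
For $i\le n/2$, the set $\mathcal B_{w_i}$ contains all prefixes $w_{\le s}$ with $i\le s\le n+1-L$. For large $n$ there are at least $n/4$ of them. By (b) and \eqref{eq:values}, $f(x_{n+1};w_i)\ge c$. This proves (i).

By (c) and \eqref{eq:values}, every $z$ has $f(x_{n+1};z)\ge cn^{-1+\alpha}$. For $z\notin S$ the penalty vanishes, so the loss is at most $Cn^{-1/2}$. The examples in $S$ have total probability $n^{-2}$ and loss at most $C$. This proves (ii). Finally, $n$ uniform draws from $n^3$ examples are distinct with probability at least $1-1/n$.
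\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overfit}]
Let $T=2n+1$, let $\mathcal Z$ be uniform on $Z$, and let $\mathcal B_z$ be the set of words of length greater than $n$ that do not contain $z$. With probability at least $1-(1+L^2)/n$, the sample has distinct elements, and none of the last $L$ examples of the first pass is among the first $L$ of the second. On this event, the two passes form a history $w$. It is unpenalized, because each of its prefixes of length greater than $n$ contains all of $S$.

At time $n+1$, the penalty vanishes for every $z$, so (c) gives $F(x_{n+1})\le C/n$. At time $2n+1$, it vanishes for $z\in S$, so (c) gives $F_S(x_{2n+1})\le C/\sqrt n$. For $z\notin S$, the set $\mathcal B_z$ contains all prefixes $w_{\le s}$ with $n<s\le2n+1-L$. By (b) and \eqref{eq:values}, $f(x_{2n+1};z)\ge c$ for large $n$. These examples have total probability $1-n^{-2}$, and hence $F(x_{2n+1})\ge c$.
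\end{proof}

\end{document}
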